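# The Price of Few Switches in Dynamic Routing with Priorities

Claude

*Autonomous unpublished manuscript*

## Abstract

This work concerns the open-loop routing of a given backlog through a network with constant capacities, no transit times and no inputs. Shats and Segall showed that, for one destination and unity weightings, a network with $n$ queues has a minimum delay routing with at most $n-1$ switches. They left open the extension to priorities and to several destinations.

For arbitrary positive weightings we determine, up to an absolute constant, the worst-case ratio between the best delay attainable with $\ell$ switches and the optimal delay. The ratio is infinite for $\ell<n-1$. For $\ell=n-1+s$ with $s\ge0$, it is
$$\Theta\left(1+\frac{n\log(s+2)}{s+1}\right).$$
Thus, in the worst case, $n-1$ switches lose a factor of order $n$ and $2n$ switches lose a factor of order $\log n$. Order $n\log n$ switches are necessary and sufficient to guarantee a bounded factor.

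The lower bound is attained by acyclic single destination networks. The upper bound holds for any number of destinations and does not depend on the capacities, backlogs or weightings.

## Glossary of Notations

| Symbol | Meaning |
|---|---|
| $n$ | number of queues (state variables) |
| $\alpha_v$, $x_{0,v}$ | weighting and initial backlog of queue $v$ |
| $X(t)$ | weighted backlog $\alpha^Tx(t)$ |
| $J^*$ | optimal delay |
| $J_\ell$ | optimal delay with at most $\ell$ switches |
| $s$ | number of spare switches, $\ell-(n-1)$ |
| $\sigma$ | $(s+1)/\log(s+2)$, which is at least 1 |
| $\log$ | logarithm to base 2 |

# Chapter 1. Introduction

## 1.1 Basic Concepts

In Segall's model [G5], traffic is a fluid that waits in the nodes of a network and crosses links of finite capacity. An open-loop routing is given by a list of control vectors and the times at which one replaces another. These replacements are called switches.

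Shats and Segall [G6] introduced the best routing with $\ell$ switches and expressed it as a quadratic program. For a single destination and unity weightings they proved that $n-1$ switches reach the optimum [G6, Lemma 5.1]. In their Section 6.2 they proposed extending the theory to several destinations and to priorities.

Hajek and Ogier [G2] later gave a polynomial algorithm for the single destination, unity weighting case. The general case is a separated continuous linear program. Pullan [G4] established piecewise constant optima for such programs, Weiss [G8] gave a simplex method, and Luo and Bertsimas [G3] gave an algorithm with movable switching times. Experiments in [G7] show that coarse uniform time grids can have large errors.

The closest guarantee known to us is that of Fleischer and Sethuraman [G1]. They obtain cost $(1+\varepsilon)J^*+\delta$ on a geometric time grid whose size depends on $\varepsilon$, $\delta$ and the numerical data. We ask what a given number of switches guarantees in terms of $n$ alone, as in [G6].

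## 1.2 The Dynamic Model

A *queue* is a pair $(i,j)$ consisting of a node $i$ and a destination $j\ne i$. With one destination, the queues are simply the other nodes.

The *queue graph* has the $n$ queues and a terminal $d$ as its vertices. The control $u_{ik}^j$ is the rate of traffic for $j$ on link $(i,k)$. It corresponds to an arc from $(i,j)$ to $(k,j)$, or to $d$ if $k=j$. Let $B$ be the incidence matrix of this graph without the row of $d$. Let $D$ be the matrix that sums the controls on each link, and let $C>0$ be the capacity vector.

A *routing* is a measurable control $u$ on a finite interval $[0,t_f]$ such that
$$\dot x=Bu,\qquad u\ge0,\qquad Du\le C,\qquad x\ge0,\qquad x(0)=x_0,\qquad x(t_f)=0 .$$
Given weightings $\alpha_v>0$, its *delay* is $J=\int_0^{t_f}X(t)\,dt$. We assume that $x_0\neq0$ and that a routing exists.

## 1.3 Research Overview

### 1.3.1 Approach and Synopsis

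Chapter 2 states the results. Chapter 3 constructs networks in which each node works on its own time scale, so that a switch can serve only one node. Chapter 4 turns an arbitrary routing into a static flow with deadlines, and then reduces the number of distinct deadlines.

### 1.3.2 Contributions

(a) We construct single destination networks with priorities in which every constant-factor approximation needs $\Omega(n\log n)$ switches. The construction also gives a lower bound on the loss for every smaller number of switches.

(b) We prove a matching upper bound for every number of switches from $n-1$ on, and for any number of destinations.

(c) We show that if the weightings depend only on the destination, then $n-1$ switches lose at most a constant factor.

# Chapter 2. The Problem and its Solution

## 2.1 The Price of $\ell$ Switches

**Definition 2.1.** $J^*$ is the infimum of the delay over all routings. $J_\ell$ is the infimum over routings that are constant on each of at most $\ell+1$ consecutive intervals covering $[0,t_f]$.

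Thus $J_\ell$ is the value of Problem 3.2 of [G6] with $f=\ell+1$. It is finite, since the time average of a routing is a routing without switches.

**Definition 2.2.** $R(n,\ell)$ is the supremum of $J_\ell/J^*$ over all networks with $n$ queues and all capacities, backlogs and weightings. $R_1(n,\ell)$ is the same supremum over acyclic single destination networks.

## 2.2 Main Results

**Theorem 2.1.** Let $n\ge1$.

(a) If $0\le\ell\le n-2$, then $R_1(n,\ell)=R(n,\ell)=\infty$.

(b) If $\ell=n-1+s$ with $s\ge0$, then
$$10^{-3}\left(1+\frac{n\log(s+2)}{s+1}\right)\le R_1(n,\ell)\le R(n,\ell)\le4\cdot10^5\left(1+\frac{n\log(s+2)}{s+1}\right).$$

(c) If $\ell+1\ge n(\lceil\log n\rceil+2)$, then $R(n,\ell)\le144$.

Part (a) is easy and serves to locate the threshold. The main statement is (b). We have not optimized its constants.

**Conclusion 2.1.** For every fixed $\rho\ge144$, the least $\ell$ with $R(n,\ell)\le\rho$ is $\Theta(n\log n)$.

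*Proof.* The upper bound is (c). If $R(n,\ell)\le\rho$, then (a) and (b) give $s+1\ge n\log(s+2)/(1000\rho)$. Hence $s=\Omega(n)$, and substituting this back gives $s=\Omega(n\log n)$.

□ Conclusion 2.1

**Theorem 2.2.** Suppose the weighting of each queue $(i,j)$ depends only on $j$. If $q$ queues are initially nonempty, then $J_{q-1}\le48J^*$.

# Chapter 3. Networks That Need Many Switches

## 3.1 Introduction

We first reduce the routing problem, in a limit, to a static problem. We then choose a graph on which the static problem gives the lower bounds of Theorem 2.1.

## 3.2 Separation of Time Scales

A *nominal network* has nodes $1,\dots,n$ and a destination $d$. Every link leads to a higher node or to $d$, and has a nominal capacity $c_e>0$. Every node has a path to $d$ and a backlog $x_{0,v}>0$.

A *static flow* is a vector $y\ge0$ on the links whose net outflow at each node $v$ is $x_{0,v}$. Its *energy* is $\sum_e y_e^2/c_e$.

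For $\Lambda>1$ we obtain a routing problem by setting
$$C_e=c_e\Lambda^{-v}\quad\text{for each link $e$ leaving }v,\qquad\alpha_v=\sum_{w=v}^n\Lambda^{-w}.$$
All limits in this chapter are taken as $\Lambda\to\infty$, with the nominal network fixed.

**Lemma 3.1.** $\limsup J^*$ is at most half the energy of any static flow.

*Proof.* Let $y$ be a static flow. Let node $v$ wait until the time $S_v$ at which all lower nodes have finished sending. By then it has received all its traffic. It runs each outgoing link $e$ at full capacity until $y_e$ has been sent, which takes time $\Lambda^vy_e/c_e$.

Thus $S_v=O(\Lambda^{v-1})$, while $\alpha_v\Lambda^v\to1$. The delay incurred at $v$ is at most
$$\alpha_v\sum_{e\text{ leaving }v}y_e\left(S_v+\frac{\Lambda^vy_e}{2c_e}\right),$$
which tends to $\sum_{e\text{ leaving }v}y_e^2/(2c_e)$.

□ Lemma 3.1

**Definition 3.1.** A *session* of node $v$ consists of a number $\tau>0$ and amounts $0\le y_e\le c_e\tau$ on the links leaving $v$. Its *volume* is $m=\sum_e y_e$ and its *charge* is $\tau m$.

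**Lemma 3.2.** Suppose $A=\liminf J_\ell$ is finite. Then there are at most $\ell+1$ sessions whose amounts add up to a static flow and whose total charge is at most $2A$.

*Proof.* Consider a routing that is constant between the times $0=t_0<\dots<t_{\ell+1}$, subdividing intervals if there are fewer. Let $y_{e,p}$ be the amount sent on $e$ in interval $p$. Let $m_{v,p}$ be the total amount sent by $v$ in that interval, and put $\tau_{v,p}=t_p\Lambda^{-v}$. The capacity constraint gives
$$y_{e,p}\le c_e\tau_{v,p}\qquad(e\text{ leaving }v).\tag{3.1}$$

Put $Y_v=x_1+\dots+x_v$, so that $X=\sum_v\Lambda^{-v}Y_v$. No link enters the set $\{1,\dots,v\}$, and every link leaving $v$ leaves this set. Hence $-\dot Y_v$ is at least the rate at which $v$ sends. Integration by parts gives
$$\int Y_v\,dt=\int t\,(-\dot Y_v)\,dt\ge\sum_pm_{v,p}\frac{t_{p-1}+t_p}{2}.$$
Therefore
$$\sum_{v,p}\tau_{v,p}m_{v,p}\le2J.\tag{3.2}$$

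Take a sequence $\Lambda\to\infty$ and such routings with $J\to A$. The network is acyclic, so each $y_{e,p}$ is at most the total backlog. Pass to a subsequence on which all $y_{e,p}$ converge and all $\tau_{v,p}$ converge in $[0,\infty]$.

If $m_{v,p}$ has a positive limit, then the limit of $\tau_{v,p}$ is positive by (3.1) and finite by (3.2). Since $\tau_{w,p}=\Lambda^{v-w}\tau_{v,p}$, this happens for at most one $v$ for each $p$. The limits for these pairs $(v,p)$ are the required sessions, because flow conservation, (3.1) and (3.2) all pass to the limit.

□ Lemma 3.2

Every node has a positive backlog and therefore needs a session. If $\ell+1<n$, it follows that $J_\ell\to\infty$, while $J^*$ stays bounded. This proves Theorem 2.1(a).

**Example 3.1.** Join the nodes in a chain $1\to2\to\dots\to n$ with nominal capacities $c$. Give every node a direct link to $d$ of nominal capacity 1. Put backlog $\delta\in(0,1)$ at each node $v>1$, and $n-(n-1)\delta$ at node 1. The static flow with one unit on each direct link has energy at most $n+n^3/c$.

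With $n-1$ switches, each node $v$ has exactly one session. If it sends $y_v$ directly to $d$, then $\tau_v\ge y_v$ and $m_v\ge\sum_{w\ge v}y_w-n\delta$. Since $\sum y_v=n$, the total charge is at least
$$\sum_{v\le w}y_vy_w-n^2\delta\ge\frac{n^2+n}{2}-n^2\delta .$$
Letting $c\to\infty$ and $\delta\to0$ gives $R_1(n,n-1)\ge(n+1)/2$.

□ Example 3.1

## 3.3 The Construction

We now connect many such chains by links whose lengths are powers of two, a pattern familiar from [A5]. The capacities are chosen so that all lengths contribute comparably to the energy.

**Network 3.1.** Fix an integer $1\le P\le n$ and put $L=\lfloor n/P\rfloor$, so that $LP\ge n/2$. Divide the first $LP$ nodes into consecutive blocks of $L$ nodes. The blocks have *levels* $P,P-1,\dots,1$, in this order. The first node of a block is its *head*. The remaining nodes and $d$ have level 0. Put $k(i)=\lceil\log i\rceil$. The links are as follows.

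1. Consecutive nodes of a block are joined by a *chain link* of nominal capacity $4L^2$.
2. Each node of level $i\ge1$ has a *long link* of each *type* $k=0,\dots,k(i)$, with nominal capacity $4^{-k}$. If $k<k(i)$, it leads to the head of level $i-2^k\ge1$. If $k=k(i)$, it leads to $d$.
3. Each node $v>LP$ has backlog 1 and a single link to $d$, of nominal capacity 1.

A link of type $k$ lowers the level by at most $2^k$. The other links preserve the level.

The backlogs in the blocks are defined together with a *reference flow*. At a node of level $i$, this flow sends $2^{-k}$ on each type $k<k(i)$, and $2^{1-k(i)}$ on type $k(i)$. These amounts sum to 2, so each block sends out $2L$. A block receives at most
$$L\sum_{k<k(P)}2^{-k}=L\left(2-2^{1-k(P)}\right)\le2L-L/P .$$
Give each block a total backlog equal to its outflow minus its inflow, which is at least $L/P$. Put $2^{-\nu}/P$ of it at the $\nu$-th node for $2\le\nu\le L$, and the rest at the head. The head receives at least $1/(2P)$. Consequently, for every node $v$ of a block,
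$$x_{0,v}>0\qquad\text{and}\qquad x_{0,v}\ge\sum_{w>v\text{ in the same block}}x_{0,w}.\tag{3.3}$$

To complete the reference flow, send $\sum_{w>v}(2-x_{0,w})\in[0,2L]$ on the chain link leaving $v$, the sum being over its block. Send one unit on each link of item 3.

□ Network 3.1

Let $N$ be the number of long links. Since $P!\ge P^{P/2}$,
$$N=L\sum_{i=1}^P(k(i)+1)\ge\frac{LP}{2}\log(4P)\ge\frac n4\log(4P).\tag{3.4}$$
In the reference flow a long link has energy at most 4. Each of the other links has energy at most 1, and there are at most $n\le2N$ of them. Lemma 3.1 gives
$$\limsup J^*\le3N.\tag{3.5}$$

## 3.4 The Lower Bound

The next proof adapts to sessions the usual bound on the energy of a flow by a potential and the Cauchy–Schwarz inequality (see [A4]).

**Lemma 3.3.** In Network 3.1,
$$\liminf J_{n-1+s}\ge\frac{N^2}{32s+8N/L}.$$

*Proof.* We may assume that the lower limit $A$ is finite. Take the sessions of Lemma 3.2. Define the *progress* of a session as $\sum_k2^ky_k$, where $y_k$ is its amount on the long link of type $k$.

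The sum over all links of the flow times the drop in level is the same for every static flow, since it equals $\sum_v\operatorname{level}(v)x_{0,v}$. In the reference flow each long link contributes at least 1. For the last type this follows from $i>2^{k(i)-1}$. Hence the total progress of the sessions is at least $N$.

We bound the progress separately for two classes of nodes.

*(a) Nodes with several sessions.* There are at most $n+s$ sessions, and every node has one. So the nodes of this class have at most $2s$ sessions in all. Let $E_a$ be their total charge.

In any session, $y_k\le4^{-k}\tau$. For every $\eta>0$, separating the types with $2^k\le\eta$ from the others gives
$$\sum_k2^ky_k\le\eta m+\tau\sum_{2^k>\eta}2^{-k}\le\eta m+\frac{2\tau}{\eta}.$$
The infimum over $\eta$ is $\sqrt{8\tau m}$. By Cauchy–Schwarz, the progress of this class is at most $\sqrt{16sE_a}$.

*(b) Nodes with one session.* Let $E_b$ be their total charge. Fix a block and let $U$ be its nodes of this class. For $v\in U$, write $\tau_v,m_v,y_{vk}$ for the data of its session. Here $m_v$ is the entire outflow of $v$, so $m_v\ge x_{0,v}$.

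The nodes after $v$ in the block receive outside traffic only through the chain link leaving $v$. With (3.3), this gives
$$\sum_{w\in U,\,w\ge v}\ \sum_ky_{wk}\le m_v+x_{0,v}\le2m_v .$$
Put $Z_k=\sum_{v\in U}y_{vk}$. Using $4^ky_{vk}\le\tau_v$, we obtain
$$\sum_k(2^kZ_k)^2\le2\sum_k\sum_{v\in U}4^ky_{vk}\sum_{w\in U,\,w\ge v}y_{wk}\le4\sum_{v\in U}\tau_vm_v .$$
There are $N/L$ pairs consisting of a block and one of its types. Summing over the blocks and applying Cauchy–Schwarz, the progress of this class is at most $\sqrt{4(N/L)E_b}$.

Since $E_a+E_b\le2A$, the two bounds give
$$N\le\sqrt{16sE_a}+\sqrt{4(N/L)E_b}\le\sqrt{(16s+4N/L)\,2A}.$$

□ Lemma 3.3

**Proof of the lower bound in Theorem 2.1(b).** The expression in the theorem is $1+n/\sigma$. If $\sigma>n$, the claim follows from $R_1\ge1$.

Otherwise take $P=\lceil\sigma\rceil\le\min(n,2\sigma)$. Then $1/L\le4\sigma/n$. Since $\log(s+2)\le2\sqrt{s+2}$ and $4(s+1)\ge2(s+2)$, we have $4P\ge\sqrt{s+2}$. By (3.4), $N\ge\frac n8\log(s+2)$, and so $s/N\le8\sigma/n$. Lemma 3.3 and (3.5) now yield
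$$R_1(n,n-1+s)\ge\frac{1}{96s/N+24/L}\ge\frac{n}{864\sigma}.$$
Together with $R_1\ge1$, this gives $R_1\ge(1+n/\sigma)/865$.

□ Lower bound

# Chapter 4. Routings with Few Switches in General Networks

## 4.1 Introduction

In this chapter the network, the destinations and the weightings are arbitrary. We replace routings by static objects, called plans, in which each distinct deadline costs one interval. Two operations then remove deadlines. The first leaves at most one deadline per queue on average, outside a small exceptional set. The second treats that set.

## 4.2 Theoretical Background

**Definition 4.1.** A *move* $a$ is a simple path in the queue graph, together with an amount $y_a>0$ and a deadline $t_a>0$. We write $o(a)$ for its origin and $\chi_a$ for its arc incidence vector. Its *load* is the vector $y_aD\chi_a$.

A *plan* is a finite family of moves with two properties.

1. At each queue $v$, the total amount $M_v$ of the moves starting at $v$ equals $x_{0,v}$ plus the total amount of the moves ending at $v$.
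2. The queues can be ordered, with $d$ placed last, so that every move ends later in the order than it starts.

Its *cost* is $\Phi=\sum_a\alpha_{o(a)}y_at_a$. It has *congestion* $\kappa$ if
$$\sum_{a:\,t_a\le T}y_aD\chi_a\le\kappa TC\qquad\text{for all }T>0.$$

□ Definition 4.1

Deadlines need not increase along consecutive moves. Raising a deadline preserves the congestion bound. Moves whose amount becomes zero are deleted, and queues with $M_v=0$ are ignored. The *mean deadline* at $v$ is
$$\bar t_v=\frac1{M_v}\sum_{o(a)=v}y_at_a,\qquad\text{so that}\qquad\Phi=\sum_v\alpha_vM_v\bar t_v .$$

The first lemma uses a geometric grid, as in [G1], with a random offset, as in [A2].

**Lemma 4.1.** A routing of delay $J$ yields a plan of congestion 1 and cost at most $3J$.

*Proof.* Extend $u$ and $x$ by zero after $t_f$. For $\varepsilon>0$ and $\xi\in[0,1]$, cut the time axis at $t_k=\varepsilon2^{k+\xi}$, $k\ge0$.

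The integral of $u$ over each interval is a flow in the queue graph. Decompose it into cycles and simple paths. Each path runs from a queue whose content has decreased to a queue whose content has increased, or to $d$. Discard the cycles, and make each path a move whose deadline is the end of the interval. These moves satisfy property 1 and have congestion 1.

The moves starting at $v$ in an interval carry at most the content of $v$ at the beginning of that interval. So the cost is at most
$$t_0X(0)+2\sum_{k\ge0}t_kX(t_k).$$
The average of this expression over $\xi$ is at most $2\varepsilon X(0)+2J/\ln2$, which is less than $3J$ for small $\varepsilon$. Fix a suitable $\varepsilon$ and $\xi$.

Finally, while some moves form a directed cycle, subtract the smallest of their amounts from all of them. Each such step deletes a move, preserves property 1, and increases neither cost nor loads. At the end property 2 holds.

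□ Lemma 4.1

The converse rests on averaging a flow over an interval, as in [G6, Theorem 4.1].

**Lemma 4.2.** If a plan has congestion $\kappa$, cost $\Phi$ and at most $f$ distinct deadlines, then $J_{f-1}\le4\kappa\Phi$.

*Proof.* Round the deadlines up to integer powers of 2. The cost is now at most $2\Phi$. Let $T_1<T_2<\dots$ be the resulting values, of which there are at most $f$, and put $T_0=0$.

By properties 1 and 2, the plan decomposes into *itineraries*. These are sequences of consecutive moves ending at $d$, each carrying some amount. The itineraries starting at $v$ carry $x_{0,v}$ in all, and those containing $a$ carry $y_a$.

Use consecutive time intervals of lengths $\kappa T_1,\kappa T_2,\dots$. An itinerary performs its move $a$ in interval $p$, where $T_p$ is the largest deadline among $a$ and the moves preceding it in the itinerary. Spread the total flow of each interval uniformly over that interval.

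Only moves with $t_a\le T_p$ are performed in interval $p$, so the capacities are respected. At the end of each interval, every itinerary has performed an initial segment of its moves. The state is therefore nonnegative at these times and, by linearity, between them. It is zero at the end.

An unfinished itinerary waits after interval $p$ at the origin of a move with $t_a>T_p$. The same holds at time zero with $p=0$. The weighted backlog at that moment is thus at most
$$W_p=\sum_{t_a>T_p}\alpha_{o(a)}y_a .$$
Since $W_p\le W_{p-1}$, we have $X\le W_{p-1}$ throughout interval $p$. Hence
$$J\le\sum_p\kappa T_pW_{p-1}=\kappa\sum_a\alpha_{o(a)}y_a\sum_{p:\,T_p\le t_a}T_p\le2\kappa\sum_a\alpha_{o(a)}y_at_a\le4\kappa\Phi .$$

□ Lemma 4.2

## 4.3 The Two Operations

Deleting the late moves of a queue diverts traffic to its other moves, and these increases can multiply from queue to queue. The first operation controls this effect by keeping the expected amount of every move unchanged. It is a sequential randomized rounding, in the spirit of [A1].

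**Lemma 4.3 (Operation 1).** Let a plan have congestion 1 and cost $\Phi$, and let $0\le r\le n$ be an integer. Then there are a set $S$ of at most $r$ queues and a plan of congestion 5 and cost at most $128n\Phi/(r+1)$, in which the moves starting outside $S$ have at most $n-|S|$ distinct deadlines.

*Proof.* Put $K=8n/(r+1)\ge4$. The symbols $y_a,t_a,M_v,\bar t_v$ refer to the given plan.

*New amounts.* We choose multipliers $b_a\in[0,K]$ and use the amounts $b_ay_a$. Treat the queues in the order of property 2. When $v$ is reached, the number
$$\beta_v=\frac1{M_v}\Big(x_{0,v}+\sum_{a\text{ ending at }v}b_ay_a\Big)\in[0,K]$$
is already determined. The multipliers of the moves starting at $v$ are chosen as follows.

- If $\beta_v=0$, set $b_a=0$.
- If $\beta_v>K/2$, set $b_a=\beta_v$ and put $v$ in $S$.
- If $0<\beta_v\le K/2$, call $a$ *late* when $t_a>K\bar t_v/\beta_v$. By Markov's inequality, the late moves carry a fraction $\varepsilon_v\le\beta_v/K\le1/2$ of $M_v$. Choose a row of the following table at random.

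| Probability | $b_a$ for late moves | $b_a$ for other moves | $v\in S$ |
|---|---|---|---|
| $\beta_v/K$ | $K$ | $(\beta_v-K\varepsilon_v)/(1-\varepsilon_v)$ | yes |
| $1-\beta_v/K$ | $0$ | $\beta_v/(1-\varepsilon_v)$ | no |

In all cases $0\le b_a\le K$, and the new amounts starting at $v$ sum to $\beta_vM_v$. So every outcome satisfies properties 1 and 2.

Given the earlier choices, each $b_a$ with $o(a)=v$ has mean $\beta_v$, and $v$ enters $S$ with probability at most $2\beta_v/K$. Induction along the order gives
$$\mathbb E\,b_a=\mathbb E\,\beta_v=1,\qquad\mathbb E\,|S|\le\frac{2n}K=\frac{r+1}4.$$

*Provisional deadlines.* For $o(a)=v$, let $t'_a$ be the least integer power of 4 that is at least $K\max(t_a,\bar t_v)$. If $t'_a\le T$ then $t_a\le T/K$. Since $b_a\le K$, the new plan has congestion 1. Its expected cost is at most
$$4K\sum_a\alpha_{o(a)}y_a\left(t_a+\bar t_{o(a)}\right)=8K\Phi .$$
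The event $|S|\ge r+1$ has probability at most $1/4$. The cost exceeds $16K\Phi=128n\Phi/(r+1)$ with probability at most $1/2$. Fix an outcome in which neither happens.

*Final deadlines.* Let $\theta_v$ be the least integer power of 4 that is at least $K\bar t_v$. Consider $v\notin S$ with $\beta_v>0$. Its surviving moves have $t_a\le K\bar t_v/\beta_v$ and $b_a\le2\beta_v$. The congestion bound of the given plan therefore implies
$$\sum_{o(a)=v}b_ay_aD\chi_a\le2\beta_v\frac{K\bar t_v}{\beta_v}\,C\le2\theta_vC.\tag{4.1}$$

Group these queues by the value of $\theta_v$. For a group of $g$ queues with value $\theta$, put $\gamma=\lceil\log g\rceil$, and replace the deadline of each move starting in the group by $\min(t'_a,4^\gamma\theta)$. The group now uses only the deadlines $\theta,4\theta,\dots,4^\gamma\theta$, and there are $\gamma+1\le g$ of them. This gives the stated count, and the cost has not increased.

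It remains to bound the load of the moves with final deadline at most $T$. Those whose deadline was not lowered contribute at most $TC$. The others belong to groups with $4^\gamma\theta\le T$. By (4.1), such a group contributes at most
$$2g\theta\,C\le2\cdot2^\gamma\theta\,C\le2\sqrt{\theta T}\,C .$$
The values $\theta$ are distinct powers of 4 not exceeding $T$, so these contributions sum to at most $4TC$. The plan has congestion 5.

□ Lemma 4.3

The second operation applies the filtering idea of Lin and Vitter [A3] at several queues in succession.

**Lemma 4.4 (Operation 2).** Let a plan have congestion $\kappa$ and cost $\Phi$. Let $r\ge1$, and let $S$ be a set of at most $r$ queues. Then there is a plan of congestion $2\kappa$ and cost at most $6\Phi$ in which the moves starting at each $v\in S$ have at most $\lceil\log r\rceil+2$ distinct deadlines. No new deadlines are introduced for moves starting outside $S$.

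*Proof.* At each $v\in S$, delete the moves with $t_a>2r\bar t_v$. They carry a fraction $\varepsilon_v\le1/(2r)$ of $M_v$.

Restore property 1 by treating all queues in order. Each divides its backlog and its new inflow among its surviving moves in the old proportions. By induction, the amounts starting at $v$ are multiplied by at most the product of $(1-\varepsilon_w)^{-1}$ over the members $w$ of $S$ up to and including $v$. This product is at most $(1-\sum_w\varepsilon_w)^{-1}\le2$. The new plan thus has congestion $2\kappa$.

For $v\in S$, raise each surviving deadline to the least number $2^i\bar t_v\ge t_a$ with integer $i\ge0$, where $\bar t_v$ is still the old mean. Then $i\le\lceil\log r\rceil+1$, and the new deadline is at most $\bar t_v+2t_a$. The cost is at most $2\cdot3\Phi$.

□ Lemma 4.4

## 4.4 The Upper Bounds

In each proof below we start with an arbitrary routing of delay $J$ and the plan given by Lemma 4.1. At the end we take the infimum over routings.

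**Proof of Theorem 2.1(c).** Apply Operation 2 with $r=n$ and with $S$ the set of all queues. The resulting plan has congestion 2, cost at most $18J$, and at most $n(\lceil\log n\rceil+2)$ deadlines. Lemma 4.2 gives $J_\ell\le144J$.

**Proof of the upper bound in Theorem 2.1(b).** Put
$$r=\min\left(n,\left\lfloor\frac{s}{2\log(s+2)}\right\rfloor\right).$$
Apply Operation 1. If $r=0$, the plan has at most $n$ deadlines. If $r\ge1$, apply Operation 2 to the set $S$. In this case $2r\le s$, so
$$\lceil\log r\rceil+1\le\log(2s)\le2\log(s+2).$$
The number of deadlines is then at most $n+r(\lceil\log r\rceil+1)\le n+s$.

In both cases the plan has congestion 10 and cost at most $6\cdot128\cdot3\,nJ/(r+1)$. Lemma 4.2 gives
$$J_{n-1+s}\le92160\,\frac{n}{r+1}\,J .$$
Either $r=n$ or $r+1\ge\sigma/4$. Hence $n/(r+1)\le4(1+n/\sigma)$, and the bound follows.

□ Theorem 2.1

**Proof of Theorem 2.2.** Decompose the plan into itineraries. Replace each itinerary by a single move from its origin to $d$, along a simple path contained in it. Give this move the largest deadline occurring in the itinerary. The congestion is still 1. The weighting is constant along an itinerary, so the cost is still at most $3J$.

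All moves now start at the $q$ initially nonempty queues and end at $d$. At each such queue $v$, delete the moves with $t_a>2\bar t_v$. Multiply the remaining amounts by a common factor, which is at most 2, to restore their total. Give them all the deadline $2\bar t_v$.

The new plan has at most $q$ deadlines, congestion 2 and cost at most $6J$. Lemma 4.2 gives $J_{q-1}\le48J$.

□ Theorem 2.2

# Chapter 5. Conclusions

## 5.1 Discussion

With arbitrary priorities, the number $n-1$ of [G6] is exactly the number of switches at which a guarantee independent of the data first exists. That guarantee is only a factor of order $n$. To be within a constant factor for all data, the quadratic program of [G6] must be given order $n\log n$ intervals, even if it is solved to global optimality. By Theorem 2.2, the loss is caused by weightings that vary from node to node. Several destinations alone do not cause it.

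Chapter 4 uses only the nonnegativity of $D$. Its bounds therefore also hold when several links share a server, as in fluid relaxations of job shops.

These are worst-case statements. The networks of Chapter 3 use $n$ different weightings, and their capacities and weightings are spread over a very wide range. When the data are of moderate size, the grid of [G1] can need far fewer switches.

## 5.2 Suggestions for Further Work

(a) Find the exact value of $R(n,n-1)$. Example 3.1 shows that it is at least $(n+1)/2$.

(b) Theorem 2.1 determines $R$ up to a constant factor. It does not determine the order of $R(n,\ell)-1$ when $\ell$ is much larger than $n\log n$.

(c) Determine the corresponding trade-off for networks with constant inputs, which our proofs do not cover.

# References

### 1. General

[G1] Fleischer, L., and Sethuraman, J., "Efficient Algorithms for Separated Continuous Linear Programs: The Multicommodity Flow Problem with Holding Costs and Extensions", *Mathematics of Operations Research*, 30 (2005), 916–938.

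[G2] Hajek, B., and Ogier, R.G., "Optimal Dynamic Routing in Communication Networks with Continuous Traffic", *Networks*, 14 (1984), 457–487.

[G3] Luo, X., and Bertsimas, D., "A New Algorithm for State-Constrained Separated Continuous Linear Programs", *SIAM J. Control Optim.*, 37 (1998), 177–210.

[G4] Pullan, M.C., "Forms of Optimal Solutions for Separated Continuous Linear Programs", *SIAM J. Control Optim.*, 33 (1995), 1952–1977.

[G5] Segall, A., "The Modeling of Adaptive Routing in Data-Communication Networks", *IEEE Trans. Comm.*, COM-25 (1977), 85–95.

[G6] Shats, S., and Segall, A., "Open-Loop Solutions for the Dynamic Routing Problem", Report LIDS-R-992, M.I.T., May 1980.

[G7] Shindin, E., Masin, M., Weiss, G., and Zadorojniy, A., "Revised SCLP-simplex Algorithm with Application to Large-Scale Fluid Processing Networks", arXiv:2103.04405, 2021.

[G8] Weiss, G., "A Simplex Based Algorithm to Solve Separated Continuous Linear Programs", *Mathematical Programming*, 115 (2008), 151–198.

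### 2. Techniques

[A1] Garg, N., Konjevod, G., and Ravi, R., "A Polylogarithmic Approximation Algorithm for the Group Steiner Tree Problem", *J. Algorithms*, 37 (2000), 66–84.

[A2] Goemans, M., and Kleinberg, J., "An Improved Approximation Ratio for the Minimum Latency Problem", *Mathematical Programming*, 82 (1998), 111–124.

[A3] Lin, J.-H., and Vitter, J.S., "ε-Approximations with Minimum Packing Constraint Violation", *Proc. 24th ACM Symposium on Theory of Computing*, 1992, 771–782.

[A4] Lyons, R., and Peres, Y., *Probability on Trees and Networks*, Cambridge University Press, 2016.

[A5] Stoica, I., Morris, R., Karger, D., Kaashoek, M.F., and Balakrishnan, H., "Chord: A Scalable Peer-to-Peer Lookup Service for Internet Applications", *Proc. ACM SIGCOMM*, 2001, 149–160.
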